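# Iterated Hybrid Resampling for Selective Confidence Intervals

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tsang and Dai (2020) proposed hybrid resampling for confidence intervals conditional on variable selection and left its coverage unproved. We show that one round of such resampling can have coverage near zero, and that applying it repeatedly to its own output drives the coverage error to zero. The convergence holds at a fixed sample size and for every selection rule, including cases where the distribution of the test statistic cannot be estimated. When nuisance parameters are drawn from a posterior, the mean squared coverage error decreases at every round and is $O(1/k)$ after $k$ rounds, in any dimension. This order is sharp. For ordinary plug-in resampling in Gaussian regression, the error averaged over $N$ rounds is at most $N^{-1/2+o(1)}$ divided by the selection probability, uniformly over parameters and selection rules. We extend this bound to martingale regression and to factor designs with $p\gg n$.

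## 1. Introduction

Let the observations follow the martingale regression
$$y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $\mathbf x_t=(x_{t1},\dots,x_{tp})^T$ is predictable and $\varepsilon_t$ is a martingale difference sequence. A rule such as the orthogonal greedy algorithm (OGA) of Ing and Lai (2011) picks a set $\hat J$ of variables. We want a confidence set $I$ with
$$P(\beta_j\in I\mid j\in\hat J)=1-\alpha. \tag{1.2}$$

Tsang and Dai (2020) describe two obstacles to (1.2): the selection effect, and the spill-over from unselected variables. Their remedy is the hybrid resampling of Chuang and Lai (2000). For each trial value $\theta$, one simulates data with $\beta_j=\theta$ and all other unknowns replaced by estimates. One then keeps the simulated samples in which $j$ is selected, and ranks the observed statistic among them. The method needs only a simulator and the selection program. Tsang and Dai prove consistency of their coefficient estimator and study coverage by simulation. We ask whether resampling of this kind can deliver (1.2).

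**Plug-in effect:** There is a third obstacle. The law of a statistic after selection changes appreciably when nuisance parameters move by one standard error. Leeb and Pötscher (2006) show that such laws cannot be estimated uniformly, by the bootstrap or by any other method. Valid procedures have therefore taken other routes. Fithian et al. (2014) and Tibshirani et al. (2018) condition on nuisance statistics. Perry et al. (2026) randomize the selection. Andrews and Guggenberger (2009) and Elliott et al. (2015) protect against least favorable nuisance values. Neufeld et al. (2026) review the conditional methods.

**Iteration:** The output of hybrid resampling is itself a statistic, and it can be resampled in turn. This is the prepivoting of Beran (1987, 1988). In regular problems each round improves the order in $n$ of an error that already tends to zero; see Hall and Martin (1988) and Lee and Young (2005). DiCiccio and Young (2008) show that in regular exponential families the parametric bootstrap approximates conditional inference to high order. Cavaliere et al. (2024) show that a second round repairs an inconsistent bootstrap when the limit law of the first p-value can be estimated consistently, which is generally impossible after selection. These results fix the number of rounds and let $n$ grow. Unlimited iteration has been analyzed for bias correction, where the recursion is linear (Jiao and Han (2020)). Prepivoting is nonlinear, and we know of no general convergence theorem for it.

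In this paper we prove such theorems, and they show that iteration removes the plug-in effect. There is no conflict with the result of Leeb and Pötscher. The iteration never estimates the law of the original statistic. It modifies the statistic until its law hardly depends on the nuisance parameters. The proofs show that each round lowers a conditional entropy by an amount that controls the current coverage error.

Section 2 defines the iteration and treats general models, with nuisance parameters drawn from a posterior. Section 3 treats plug-in resampling in Gaussian regression, martingale regression and high-dimensional factor designs. Section 4 discusses the limits of the results. Proofs are in Section 5.

## 2. Iterated hybrid resampling

### 2.1 The algorithm

Fix $\theta$, and let $\eta$ collect all unknowns other than $\beta_j$. Let $P_\eta$ be the law of the data $\mathbf D$ when $\beta_j=\theta$. Any auxiliary random numbers are part of $\mathbf D$, and all spaces are standard Borel. Let $S$ be a selection event, such as $\{j\in\hat J\}$, and put $P^S_\eta=P_\eta(\cdot\mid S)$. A resampling scheme assigns to each data set a law $P^*_{\mathbf D}$. We use two schemes.

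- *Plug-in resampling* takes $P^*_{\mathbf D}=P^S_{\hat\eta(\mathbf D)}$ for an estimator $\hat\eta$.
- *Posterior resampling* takes $P^*_{\mathbf D}=\int P^S_\eta\,\Pi(d\eta\mid\mathbf D)$, where $\Pi$ is a prior for the model $\{P^S_\eta\}$.

If $\Pi(d\eta)\propto P_\eta(S)\Pi_0(d\eta)$, then $\Pi(\cdot\mid\mathbf D)$ is the ordinary posterior under $\Pi_0$, computed without regard to selection.

> **Algorithm 1: Iterated hybrid resampling**
>
> **INPUT:** A statistic $U_0=U_0^\theta(\mathbf D)\in[0,1]$ for each $\theta$, and a number of rounds $k$.
>
> **Step 1:** For $i=0,\dots,k-1$, define
> $$U_{i+1}(\mathbf D)=P^*_{\mathbf D}\{\mathbf D^*:U_i(\mathbf D^*)\le U_i(\mathbf D)\}. \tag{2.1}$$
> **OUTPUT:** $I_k=\{\theta:\alpha/2<U_k^\theta\le1-\alpha/2\}$.

If the fitted model gives $S$ probability zero, set $U_{i+1}=1/2$. Reporting the convex hull of $I_k$ gives an interval and can only raise coverage.

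One plug-in round is the principle used by Tsang and Dai. One posterior round gives a posterior predictive p-value (Meng (1994)), which Hjort et al. (2006) recalibrate once against the prior.

Let $\Delta_k(\eta)$ be the total variation distance between the law of $U_k$ under $P^S_\eta$ and the uniform law on $[0,1]$. At the true parameters,
$$|P(\beta_j\in I_k\mid S)-(1-\alpha)|\le\Delta_k(\eta)\quad\text{for every }\alpha.$$

### 2.2 Convergence in a general model

**Assumption A** (General model)

- A1. $P_\eta(S)>0$ for all $\eta$, and $V=V(\mathbf D)$ is sufficient for $\eta$.
- A2. Given $V=v$ and $S$, the statistic $U_0$ has a density $g_0(\cdot\mid v)$.

Write $\pi(v)=P(S\mid V=v)$. Let $g_k(\cdot\mid v)$ and $G_k(\cdot\mid v)$ be the density and distribution function of $U_k$ given $V=v$ and $S$. The proofs show that $g_k$ exists. For a density $g$ on $[0,1]$, put $\operatorname{Ent}(g)=\int g\log g\ge0$. The variable $W=G_0(U_0\mid V)$ is the exact conditional pivot, as in Fithian et al. (2014).

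In the next theorem, $E$ denotes expectation when $\eta\sim\Pi$ and $\mathbf D\sim P^S_\eta$. Define
$$\mathcal E_k=E\operatorname{Ent}\big(g_k(\cdot\mid V)\big),\qquad \mathcal M_k=\int\!\!\int_0^1\{P^S_\eta(U_k\le u)-u\}^2\,du\,\Pi(d\eta).$$
Thus $\mathcal M_k$ is the squared frequentist coverage error, averaged over levels and parameters.

**Theorem 1.** *Suppose that Assumption A holds and $\mathcal E_0<\infty$. Posterior resampling has the following properties.*

*(a) The sequence $\mathcal E_k$ is nonincreasing, and*
$$\sum_{k=0}^\infty\int\Delta_k(\eta)^2\,\Pi(d\eta)\le\mathcal E_0/2.$$
*If $\eta\mapsto P^S_\eta$ is continuous in total variation on a metric parameter space, then $\Delta_k\to0$ uniformly on compact subsets of the support of $\Pi$.*

*(b) For every $k$,*
$$\mathcal M_{k+1}\le\mathcal M_k-E(U_{k+1}-U_k)^2,\qquad \mathcal M_k\le\frac{\mathcal E_0}{2(k+1)}.$$
*For each $k\ge1$ there is a model with $\mathcal E_0=\log2$ and $\mathcal M_k\ge1/(512k)$.*

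*(c) For every $k$, $W=G_k(U_k\mid V)$ almost surely, and*
$$E(U_k-W)^2\le\mathcal E_0/2,\qquad \operatorname{Cov}(U_k,W)\ge\tfrac12e^{-2-\mathcal E_0}.$$
*Suppose also that every bounded $\psi$ with $E(\psi(V)\mid\eta)=0$ vanishes almost surely. Then $G_k(u\mid V)\to u$ weakly in $L^2$ for each $u$. If moreover $V$ is discrete, then $U_k\to W$ almost surely.*

By (c), the test based on $U_k$ is the exact conditional test run at a level that depends on $V$.

**Example 1:** Suppose that before selection $U_0$ is uniform and independent of $V$. Then $g_0(\cdot\mid v)\le1/\pi(v)$. Take $\Pi\propto P_\eta(S)\Pi_0$ and put $\bar s=\int P_\eta(S)\,d\Pi_0$. Jensen's inequality gives
$$\mathcal E_0\le\log E\{1/\pi(V)\}\le\log(1/\bar s).$$
Hence a selection event of probability $1/p$ has $\mathcal M_k\le(\log p)/(2k+2)$.

**Example 2:** In model (1.1), let $\eta$ contain the other $p-1$ coefficients, the factor loadings, and the autoregressive and GARCH parameters. Let $V$ be the whole observed sample. Take any p-value, including that of Tsang and Dai. Divide $[0,1]$ into $m$ equal cells, and draw $U_0$ uniformly from the cell containing this p-value. Then $\mathcal E_0\le\log m$, so $\mathcal M_k\le(\log m)/(2k+2)$. This bound does not involve $n$, $p$, the spill-over or the selection probability. If the joint density is continuous in $\eta$, Scheffé's lemma gives the continuity required in (a).

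## 3. Plug-in resampling for confidence intervals

### 3.1 Gaussian regression

Plug-in resampling uses no prior, and we want a bound that holds at every $\eta$.

**Assumption B** (Gaussian nuisance statistic)

- B1. $\mathbf D=(R,V)$ with $R$ and $V$ independent, $V\sim N(\eta,\mathbf I_d)$, and the law of $R$ free of $\eta\in\mathbb R^d$. The event $S$ has positive probability.
- B2. A2 holds, and $\pi(v)\operatorname{Ent}(g_0(\cdot\mid v))\le\kappa$ for almost every $v$.

For $\mathbf Y\sim N(\mathbf X\boldsymbol\beta,\mathbf I)$ with fixed design and identifiable $\beta_j$, project $\mathbf Y-\theta\mathbf X_j$ on the other columns. Let $V$ be the orthonormal coordinates of the projection and $R$ the residual. The usual $z$-statistic $Z$ is a function of $R$. For $U_0=\Phi(Z)$ or $U_0=2\Phi(|Z|)-1$ we have $g_0\le1/\pi$. Therefore **B2 holds with $\kappa=1/e$ for every selection rule**.

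We first show that iteration is needed.

**Proposition 1.** *Take two orthonormal predictors and one step of OGA, with $\beta_1=\theta=0$ and $\beta_2=\eta$. Then $S=\{1\in\hat J\}=\{|Z|>|V|\}$. Use $U_0=2\Phi(|Z|)-1$ and $\hat\eta=V$. The conditional coverage of $I_1$ tends to $0$ as $\eta\to\infty$. Moreover, there is no finite $k$ with $\Delta_k\equiv0$.*

Our main result is the following.

**Theorem 2.** *Suppose that Assumption B holds.*

*(a) Let $\hat\eta=V$. For each $\gamma>0$ there is a constant $C$, depending only on $d$ and $\gamma$, such that*
$$\sup_{\eta\in\mathbb R^d}\;P_\eta(S)^2\sum_{k=0}^N\Delta_k(\eta)^2\le C(1+\kappa)N^{2\gamma}\qquad\text{for all }N\ge1. \tag{3.1}$$
*Consequently, if $K$ is uniform on $\{1,\dots,N\}$ and independent of the data, then at every parameter value*
$$|P(\beta_j\in I_K\mid S)-(1-\alpha)|\le\frac{\sqrt{C(1+\kappa)}\;N^{-1/2+\gamma}}{P(S)}. \tag{3.2}$$

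*(b) Let $\hat\eta=aV$ for a fixed $a\in(0,1)$. Then $\Delta_k(\eta)\to0$ as $k\to\infty$, uniformly on compact sets.*

*(c) Let $\hat\eta=V$, and let $U_0$ be a uniformly distributed function of $R$. Along any sequence of problems with $d$ fixed and $P_\eta(S)\to1$, we have $U_k-U_0\to0$ in probability for each $k$.*

By (a), at each $\eta$ all but $N^{o(1)}$ of the first $N$ rounds meet any fixed coverage tolerance. By (c), strong signals keep their classical p-values.

**Example 3:** The theorem also applies without conditioning, by taking $S$ to be the whole space. In the two-regressor pre-test problem, the standardized post-selection estimator is
$$T=Z-\rho Z'\,1\{|Z'|\le c\},\qquad Z'=\rho Z+\sqrt{1-\rho^2}\,V,\qquad|\rho|<1.$$
This is the basic example of a statistic whose law cannot be estimated uniformly. Given $V=v$, its density and second moment are bounded uniformly in $v$. Its Kullback–Leibler divergence from $N(0,1)$ is therefore bounded, and $U_0=\Phi(T)$ satisfies B2. The iterated parametric bootstrap set $I_K$ thus has coverage error $O(N^{-1/2+\gamma})$ uniformly over the whole parameter space.

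### 3.2 Martingale regression

We now drop normality. Let $p\ge2$ be fixed, and let $\mathcal P_n$ be a class of laws of the form (1.1).

**Assumption C** (Martingale regression)

- C1. $E\|\mathbf x_t\|^5+E|\varepsilon_t|^5\le M$ and $\|\boldsymbol\beta\|\le M$.
- C2. For each law there are nonrandom $\Gamma,\Sigma,\sigma^2$, with eigenvalues in $[1/M,M]$, such that the following tend to zero in probability uniformly over $\mathcal P_n$:
$$(1+\sqrt n\|\boldsymbol\beta\|)\Big\|\frac1n\sum\mathbf x_t\mathbf x_t^T-\Gamma\Big\|,\qquad\Big\|\frac1n\sum\varepsilon_t^2\mathbf x_t\mathbf x_t^T-\Sigma\Big\|,\qquad\sqrt{\log n}\,\Big|\frac1n\sum\varepsilon_t^2-\sigma^2\Big|.$$

The first limit in C2 holds for every well-conditioned nonrandom design. It also holds for random regressors, including lagged responses, when their Gram matrix converges at rate $n^{-1/2}$ and $\boldsymbol\beta\to0$ at any rate. We resample by a fixed-design wild bootstrap (Gonçalves and Kilian (2004)) with $\beta_j=\theta$ imposed.

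> **Algorithm 2: One draw from $P^*_{\mathbf D}$**
>
> **INPUT:** $\mathbf X,\mathbf Y,\theta$.
>
> **Step 1:** Compute the least squares estimate $\hat{\boldsymbol\beta}$ and its residuals $\hat e_t$. Put $\hat\Gamma=\mathbf X^T\mathbf X/n$ and $\hat\Omega=\hat\Gamma^{-1}(n^{-1}\sum\hat e_t^2\mathbf x_t\mathbf x_t^T)\hat\Gamma^{-1}$.
>
> **Step 2:** Put $\hat{\boldsymbol\beta}_\theta=\hat{\boldsymbol\beta}-\hat\Omega_{\cdot j}(\hat\beta_j-\theta)/\hat\Omega_{jj}$.
>
> **Step 3:** Draw $y_t^*=\mathbf x_t^T\hat{\boldsymbol\beta}_\theta\pm\hat e_t$ with independent fair signs. Repeat until $j$ is selected from $(\mathbf X,\mathbf Y^*)$.
>
> **OUTPUT:** $(\mathbf X,\mathbf Y^*)$.

**Theorem 3.** *Let $\hat J$ be selected by OGA, with the number of steps $m$ either fixed or chosen to minimize the criterion $\mathrm{HDBIC}(m)=n\log\mathrm{RSS}_m+m\log n\log p$. Use Algorithms 1 and 2 with $U_0=\Phi\{\sqrt n(\hat\beta_j-\theta)/\hat\Omega_{jj}^{1/2}\}$, and let $K$ be as in Theorem 2. Under Assumption C,*
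$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P(j\in\hat J)\,\big|P(\beta_j\in I_K\mid j\in\hat J)-(1-\alpha)\big|\le C_{p,\gamma}N^{-1/2+\gamma}.$$

There is no minimum signal condition. In particular, coefficients may lie at the selection threshold.

### 3.3 Factor designs with $p\gg n$

For the factor design $\mathbf X=\mathbf F\Lambda^T+\mathbf E$ of Tsang and Dai, the number $r$ of factors can play the role of $d$. We resample the idiosyncratic part of $\mathbf X_j$, as in the conditional randomization test of Candès et al. (2018).

Let $\hat{\mathbf P}$ be an orthogonal projection of rank $r$ computed from $\mathbf X_{-j}$. Put
$$\mathbf w=\mathbf Y-\theta\mathbf X_j,\qquad U_0=\Phi\left(\frac{\mathbf X_j^T(\mathbf I-\hat{\mathbf P})\mathbf w}{\|(\mathbf I-\hat{\mathbf P})\mathbf w\|}\right).$$
To resample, draw $\mathbf X_j^*\sim N(\hat{\mathbf P}\mathbf X_j,\mathbf I)$ and set $\mathbf Y^*=\mathbf w+\theta\mathbf X_j^*$, repeating until $j$ is selected.

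**Theorem 4.** *Suppose that $\mathbf E_j\sim N(0,\mathbf I_n)$ is independent of $(\mathbf F,\mathbf X_{-j},\boldsymbol\varepsilon)$, and that $(\mathbf I-\hat{\mathbf P})\mathbf w\ne0$ almost surely at $\theta=\beta_j$. For every selection rule, every $\boldsymbol\beta$ and every error process,*
$$P(j\in\hat J)\,\big|P(\beta_j\in I_K\mid j\in\hat J)-(1-\alpha)\big|\le C_{r,\gamma}N^{-1/2+\gamma}+E\min\{1,\|(\mathbf I-\hat{\mathbf P})\mathbf F\lambda_j\|\}.$$
*Suppose further that all entries of $\mathbf E$ are independent $N(0,1)$, that $\|\lambda_j\|$ is bounded, and that $\mathbf F^T\mathbf F/n$ and $\Lambda^T\Lambda/p$ have positive definite limits. If $\hat{\mathbf P}$ projects on the leading $r$ left singular vectors of $\mathbf X_{-j}$, then the last term tends to zero as $n\to\infty$ and $p/n\to\infty$.*

Here no sparsity is assumed, so the spill-over is unrestricted.

## 4. Concluding Remarks

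Hybrid resampling can approach exact selective coverage without a description of the selection event, without conditioning on nuisance statistics, and without a search over nuisance values. When the pivot $W$ can be computed directly, it is cheaper to use it. The theorems show that resampling alone reaches the same coverage in the limit.

The results have the following limits.

- For the unshrunk plug-in estimate we control the average over rounds. Convergence of the last iterate is proved only for posterior resampling and shrunken estimates.
- The constant in Theorem 2 depends on $d$, and we do not claim that its exponent is sharp.
- When $V$ is continuous, we have not proved that $U_k\to W$, so we do not claim optimal power. In Example 2 the pivot $W$ is auxiliary noise, and prolonged iteration may lose power.
- The probabilities in (2.1) are treated as exact. Naive nested simulation has a cost exponential in the number of rounds, and we have not analyzed Monte Carlo error.

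## 5. Appendix

Write $\mathrm{KL}(g\|h)=\int g\log(g/h)$, so that $\operatorname{Ent}(g)=\mathrm{KL}(g\|1)$. We use the convexity, chain rule and data processing inequality of $\mathrm{KL}$, together with
$$2\,\mathrm{TV}(g,h)^2\le\mathrm{KL}(g\|h),\qquad\int(\sqrt g-\sqrt h)^2\le\mathrm{KL}(g\|h)\le\int(g-h)^2/h.$$
The first of these is Pinsker's inequality. For a random density $g$ with mean $\bar g$ and a fixed density $h$, the chain rule gives
$$E\,\mathrm{KL}(g\|h)=E\,\mathrm{KL}(g\|\bar g)+\mathrm{KL}(\bar g\|h). \tag{5.1}$$

Decreasing entropies are used in a similar way by Csiszár and Tusnády (1984) for alternating minimization and by Huber (1985) for projection pursuit. The quadratic functional in the proof of Theorem 1(b) appears in the work of Sapiro and Caselles (1997) on histogram equalization.

**Lemma 1.** *Let $U$ have density $g$. Let $h$ be a density with distribution function $H$ and $\mathrm{KL}(g\|h)<\infty$. Then $H(U)$ has a density $g^+$, and $\operatorname{Ent}(g^+)=\mathrm{KL}(g\|h)$.*

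*Proof of Lemma 1.* The map $H$ sends $h$ to the uniform law. Its quantile function inverts it $h$-almost everywhere, hence also $g$-almost everywhere. Apply the data processing inequality in both directions. ∎

*Proof of Theorem 1.* Draw $\eta\sim\Pi$, and then draw $\mathbf D,\mathbf D'$ independently from $P^S_\eta$. Given $\mathbf D$, the law of $\mathbf D'$ is $P^*_{\mathbf D}$, and it depends on $\mathbf D$ only through $V$.

(a) Suppose that $\mathcal E_k<\infty$, and write $g_v=g_k(\cdot\mid v)$. The densities of $U_k$ under $P^S_\eta$ and $P^*_{\mathbf D}$ are, respectively,
$$f_\eta=E(g_V\mid\eta),\qquad h_V=E(f_\eta\mid V).$$
Use convexity given $V$, and then (5.1) given $\eta$ with $h=1$. This gives
$$E\,\mathrm{KL}(g_V\|h_V)\le E\,\mathrm{KL}(g_V\|f_\eta)=\mathcal E_k-E\operatorname{Ent}(f_\eta).$$
By Lemma 1, $g_{k+1}$ exists and the left side equals $\mathcal E_{k+1}$. Summing over $k$ and using Pinsker's inequality proves the bound.

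In particular, $\Delta_k\to0$ for $\Pi$-almost every $\eta$, and so on a dense subset of the support. Under the continuity assumption the functions $\Delta_k$ are equicontinuous, because $|\Delta_k(\eta)-\Delta_k(\eta')|\le\mathrm{TV}(P^S_\eta,P^S_{\eta'})$. Uniform convergence on compact sets follows.

(b) Write $U_k'=U_k(\mathbf D')$. Expanding the square in $\mathcal M_k$ gives
$$\mathcal M_k=\tfrac13+EU_k^2-E\max(U_k,U_k').$$
The pair $(\mathbf D,\mathbf D')$ is exchangeable, ties have probability zero, and $U_{k+1}=P(U_k'\le U_k\mid\mathbf D)$. Therefore
$$E\max(U_k,U_k')=2E\big(U_k1\{U_k'\le U_k\}\big)=2E\,U_kU_{k+1},$$
$$E\max(U_{k+1},U_{k+1}')\ge2E\big(U_{k+1}1\{U_k'\le U_k\}\big)=2EU_{k+1}^2.$$
It follows that
$$\mathcal M_{k+1}\le\tfrac13-EU_{k+1}^2=\mathcal M_k-E(U_{k+1}-U_k)^2.$$
Since $\mathcal M_i\le\int\Delta_i^2\,d\Pi$, monotonicity and (a) give $(k+1)\mathcal M_k\le\mathcal E_0/2$.

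For sharpness, let $S$ be the whole space and let $\eta$ be uniform on $\{\pm1\}$. Let $V\in\{\pm1\}$ satisfy $E(V\mid\eta)=\rho\eta$, where $\rho=(8k)^{-1/2}$. Let $U_0$ be uniform on $[0,\frac12]$ when $V=-1$ and on $[\frac12,1]$ when $V=1$.

Let $F_i$ be the marginal distribution function of $U_i$. Then $\bar U_i=F_i(U_i)$ is uniform, and $\bar U_0=U_0$. The resampling law is within $\rho^2/2$ of the marginal law in total variation, so $|U_{i+1}-\bar U_i|\le\rho^2/2$. This implies $|F_{i+1}(u)-u|\le\rho^2/2$, and hence $|\bar U_{i+1}-\bar U_i|\le\rho^2$. Thus $|U_k-U_0|\le k\rho^2=1/8$, and
$$E(U_k\mid\eta=1)-E(U_k\mid\eta=-1)=\rho\{E(U_k\mid V=1)-E(U_k\mid V=-1)\}\ge\rho/4.$$
Finally, $\mathcal M_k\ge E\{E(U_k\mid\eta)-\frac12\}^2\ge(\rho/8)^2=1/(512k)$.

(c) Given $V$, the variable $U_{k+1}$ is a nondecreasing function of $U_k$ and has no atoms. Hence $G_{k+1}(U_{k+1}\mid V)=G_k(U_k\mid V)=W$ almost surely. So $|U_k-W|\le\sup_u|G_k(u\mid V)-u|$, and Pinsker's inequality gives the first bound.

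The pivot $W$ is uniform and independent of $V$. Therefore
$$\operatorname{Cov}(U_k,W)=\tfrac12E\int_0^1G_k(1-G_k)\,du\ge\tfrac12E\frac{W(1-W)}{g_k(U_k\mid V)}\ge\tfrac12e^{-2-\mathcal E_k},$$
where the last step is Jensen's inequality.

By (a), any weak limit point $\psi(V)$ of the bounded sequence $G_k(u\mid V)-u$ satisfies $E(\psi(V)\mid\eta)=0$, and so vanishes. For discrete $V$, weak convergence is pointwise convergence at each atom. Monotonicity makes it uniform in $u$, which gives $U_k\to W$. ∎

*Proof of Proposition 1.* By symmetry we may condition on $Z>0$. Given $S$ and $Z>0$, the variables $Z+V$ and $Z-V$ are independent. Their laws are $N(\eta,2)$ and $N(-\eta,2)$, each conditioned to be positive. Hence $|Z|$ and $V$ both equal $\eta/2+O_P(1)$, uniformly in $\eta\ge0$. Applying this at $\hat\eta=V$ gives $|Z^*|=\eta/4+O_P(1)$. So $U_1\to1$ in probability as $\eta\to\infty$.

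By induction, $U_k(z,v)$ is continuous, nondecreasing in $|z|$, and zero exactly when $z=0$. Indeed, its resampling law has no atoms, as the proof of Theorem 2 shows, and varies continuously with $v$ in total variation. This law also charges every interval $(0,u]$, because $S$ has positive measure near the origin.

Suppose that $\Delta_k\equiv0$. Completeness of the normal location family then makes $U_k$ uniform given $S$ and $V=v$, for almost every $v$. This is impossible, since $U_k\ge U_k(v,v)>0$ on that section of $S$ when $v\ne0$. ∎

The argument for Theorem 1 does not apply directly to $\hat\eta=V$, because the natural averaging measure can have infinite mass and infinite entropy. We localize it with a Gaussian weight. The next lemma controls the entropy that localization lets in.

**Lemma 2.** *For each integer $\ell\ge1$ there are $A\ge1$ and $C,\delta_0>0$ with the following property. Let $U\in[0,1]$ have a density, and let $\xi$ satisfy $Ee^{|\xi|/\delta}\le3$ for some $\delta\le\delta_0$. Let $f_\lambda$ be the density of $U$ after tilting the probability measure by $L_\lambda=e^{\lambda\xi}/Ee^{\lambda\xi}$. Then*
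$$\mathrm{KL}(f_1\|f_0)\le\frac1{4(\ell+1)}\sum_{i=0}^\ell\operatorname{Ent}(f_{iA})+C\delta^{2\ell+2}.$$

*Proof of Lemma 2.* Put $\nu=2\ell+2\ge4$. For complex $|\lambda|<1/(\nu\delta)$,
$$|Ee^{\lambda\xi}-1|\le3^{1/4}-1<\tfrac13,\qquad\|e^{\lambda\xi}\|_\nu<\tfrac43.$$
So $\lambda\mapsto L_\lambda$ is analytic from this disc into $L^\nu$, with norm at most $2$. Fix $A$ and take $\delta$ small. For $0\le\lambda\le\ell A$, Cauchy's estimates give $\|L_\lambda-1\|_\nu\le C\delta$. They also show that $L_\lambda$ is within $C\delta^{\ell+1}$ of its Taylor polynomial of degree $\ell$.

Let $w_0,\dots,w_\ell$ be the Lagrange weights that evaluate a polynomial of degree $\ell$ at $1$ from its values at $0,A,\dots,\ell A$. They sum to one, and $w_i\to0$ as $A\to\infty$ for each $i\ge1$. Since $L_0=1$,
$$\Big\|L_1-1-\sum_{i=1}^\ell w_i(L_{iA}-1)\Big\|_2\le C\delta^{\ell+1}.$$
Put $r_\lambda=E(L_\lambda\mid U)=f_\lambda(U)/f_0(U)$. Conditioning on $U$ gives
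$$\mathrm{KL}(f_1\|f_0)\le E(r_1-1)^2\le2\Big(\sum_{i=1}^\ell w_i^2\Big)\sum_{i=1}^\ell E(r_{iA}-1)^2+C\delta^\nu.$$
For $r\ge0$ we have $(r-1)^2\le9(\sqrt r-1)^2+(r-1)^\nu$, as one sees by treating $r\le4$ and $r>4$ separately. Hence
$$E(r_\lambda-1)^2\le9\int(\sqrt{f_\lambda}-\sqrt{f_0})^2+C\delta^\nu\le18\{\operatorname{Ent}(f_\lambda)+\operatorname{Ent}(f_0)\}+C\delta^\nu.$$
It remains to choose $A$ so that $36\ell\sum_{i\ge1}w_i^2\le1/\{4(\ell+1)\}$. ∎

*Proof of Theorem 2(a).* The iteration commutes with translations of $V$, so we may take $\eta=0$. Fix an integer $q\ge\max\{1,d/(4\gamma)\}$. Below, $C$ and $b_0\le1/2$ depend only on $d$ and $q$. For $0<b\le b_0$ put
$$a=1-b,\qquad t=\frac a{1+a}\in\Big[\frac13,\frac12\Big].$$
Let $\phi_\tau$ denote the $N(0,\tau\mathbf I_d)$ density.

*Step 1: a localized entropy inequality.* Let $s(c)>0$ be the probability of $S$ when $V\sim N(c,t\mathbf I)$. Let $Q_c$ be the corresponding law of $(R,V)$ given $S$. Fix $k$ and write $g_v=g_k(\cdot\mid v)$. Let $f_c$ and $h_v$ be the densities of $U_k$ under $Q_c$ and $P^S_v$. Since $\phi_1=\phi_t*\phi_{1-t}$,
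$$s(c)f_c=\int\phi_t(v-c)\pi(v)g_v\,dv,\qquad P_v(S)h_v=\int\phi_{1-t}(c-v)s(c)f_c\,dc. \tag{5.2}$$
Put $\omega=\phi_{1/(1-a^2)}$. Define a measure $\mu$ on pairs $(v,c)$ by the density
$$\pi(v)s(c)\,\phi_{a/(1-a^2)}(v)\,\phi_{1-t}(c-v)=\pi(v)s(c)\,\omega(c)\,\phi_t(v-ac).$$
The two sides are the two factorizations of one Gaussian density, multiplied by $\pi(v)s(c)$. The mass of $\mu$ is at most one, and its $c$-marginal has density
$$m(c)=\omega(c)s(c)s(ac).$$
By (5.2), the $\mu$-mean of $f_c$ given $v$ is $h_v$, and the $\mu$-mean of $g_v$ given $c$ is $f_{ac}$. Define
$$\mathcal F_k=\int\operatorname{Ent}(g_v)\,d\mu,\qquad J_k=\int m(c)\operatorname{Ent}(f_{ac})\,dc,\qquad T_k=\int m(c)\,\mathrm{KL}(f_{ac}\|f_c)\,dc.$$
By B2, $\mathcal F_0\le\kappa$. Suppose that $\mathcal F_k<\infty$. Then $J_k\le\mathcal F_k$ by convexity. Convexity and two applications of (5.1) give
$$\int\mathrm{KL}(g_v\|h_v)\,d\mu\le\int\mathrm{KL}(g_v\|f_c)\,d\mu=\mathcal F_k-J_k+T_k. \tag{5.3}$$

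*Step 2: $T_k\le J_k/2+Cb^q$.* Let
$$\mathcal G=\{c:\ s(c)\ge b^q,\ \|c\|\le b^{-2/3}\}.$$
Data processing and the chain rule give
$$s(ac)\,\mathrm{KL}(f_{ac}\|f_c)\le s(ac)\,\mathrm{KL}(Q_{ac}\|Q_c)\le b^2\|c\|^2/(2t).$$
The coordinates of $c$ have variance at most $1/b$ under $\omega$. Hence the complement of $\mathcal G$ contributes to $T_k$ at most
$$\int_{\mathcal G^c}\omega(c)s(c)\frac{b^2\|c\|^2}{2t}\,dc\le Cb^q.$$

For $c\in\mathcal G$, put $\xi=-b\,c^T(V-c)/t$ and $\delta=b^{1/4}$. Before conditioning on $S$, the variable $\xi/\delta$ is centered normal with variance at most $3b^{1/6}$. Conditioning multiplies probabilities by at most $b^{-q}$. Thus, for small $b_0$,
$$E_{Q_c}e^{|\xi|/\delta}\le e+b^{-q}E\big(e^{|\xi|/\delta};\,|\xi|>\delta\big)\le3.$$
Tilting $Q_c$ by $e^{\lambda\xi}$ produces $Q_{(1-\lambda b)c}$. Lemma 2 with $\ell=2q$ therefore gives
$$\mathrm{KL}(f_{ac}\|f_c)\le\frac1{4(\ell+1)}\sum_{i=0}^\ell\operatorname{Ent}(f_{(1-iAb)c})+Cb^q. \tag{5.4}$$
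As $b\to0$, uniformly over $c\in\mathcal G$ and bounded real $\lambda$,
$$\frac{s((1-\lambda b)c)}{s(c)}=e^{-\lambda^2b^2\|c\|^2/(2t)}E_{Q_c}e^{\lambda\xi}\to1,\qquad\frac{\omega((1-\lambda b)c)}{\omega(c)}=e^{O(b^2\|c\|^2)}\to1. \tag{5.5}$$
These limits are also uniform over $S$.

Now substitute $c'=(1-iAb)c/a$. The Jacobian tends to one, and $m(c)/m(c')\to1$ on $\mathcal G$ by (5.5). For small $b_0$ we obtain
$$\int_{\mathcal G}m(c)\operatorname{Ent}(f_{(1-iAb)c})\,dc\le2J_k.$$
Integrating (5.4) completes Step 2.

The left side of (5.3) is therefore finite. By Lemma 1, $g_{k+1}$ exists and this left side equals $\mathcal F_{k+1}$. By induction, $\mathcal F_{k+1}\le\mathcal F_k-J_k/2+Cb^q$ for every $k$. Hence
$$\sum_{k=0}^NJ_k\le2\kappa+CNb^q. \tag{5.6}$$

*Step 3: the error at $\eta=0$.* By (5.2) and a change of variable,
$$P_0(S)\Delta_k(0)\le\int\phi_{1-t}(ac)\,s(ac)\,\mathrm{TV}(f_{ac},1)\,dc.$$
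The Cauchy–Schwarz inequality gives $s(ac)^2\le s(c)e^{b^2\|c\|^2/t}$. Together with the Gaussian tail of $\phi_{1-t}$, this bounds the integral over $\mathcal G^c$ by $Cb^{q/2}$.

On $\mathcal G$ we have $s(ac)\le2s(c)$. By the Cauchy–Schwarz and Pinsker inequalities, the square of the integral over $\mathcal G$ is at most
$$J_k\int\frac{\phi_{1-t}(ac)^2}{\omega(c)}\,dc\le Cb^{-d/2}J_k.$$
Combining this with (5.6),
$$P_0(S)^2\sum_{k=0}^N\Delta_k(0)^2\le Cb^{-d/2}(\kappa+Nb^q).$$
Taking $b=b_0N^{-1/q}$ proves (3.1). The Cauchy–Schwarz inequality then gives (3.2). ∎

*Proof of Theorem 2(b) and (c).* (b) Consider the working model $V\sim N(c,\tau\mathbf I)$ with $\tau=1/(1+a)<1$, and let $\tilde s(c)$ be its selection probability. Give the conditional working model the prior
$$\Pi(dc)\propto\tilde s(c)^2\phi_{a\tau/(1-a)}(c)\,dc.$$
The posterior density is proportional to $\tilde s(c)\phi_{a\tau}(c-av)$. The resampled $V^*$ therefore has density proportional to $\pi(v^*)\phi_1(v^*-av)$. So posterior resampling in the working model equals plug-in resampling with $\hat\eta=aV$ in the true model.

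By B2, $\mathcal E_0<\infty$. Theorem 1(a) shows that the errors $\tilde\Delta_k(c)$ in the working model tend to zero almost everywhere. As in (5.2),
$$P_\eta(S)\Delta_k(\eta)\le\int\phi_{1-\tau}(c-\eta)\tilde\Delta_k(c)\,dc.$$
The right side tends to zero locally uniformly by dominated convergence, and $P_\eta(S)$ is positive and continuous.

(c) Take $\eta=0$, and suppose that $U_k-U_0\to0$ in $P_0$-probability. Every event $B$ satisfies $P_v(B)^2\le e^{\|v\|^2}P_0(B)$. Hence $\sup_u|P^S_v(U_k\le u)-u|\to0$ uniformly over bounded $v$. Since $V$ is tight, $U_{k+1}-U_k\to0$ in probability. ∎

*Proof of Theorem 3.* Take $\theta=\beta_j$ and a sequence of laws along which the upper limit is attained. We pass to subsequences freely, and assume that $\Gamma$, $\Sigma$ and $\sigma^2$ converge. Let $\Omega=\lim\Gamma^{-1}\Sigma\Gamma^{-1}$. Let $\mathbf D^0$ be the data, and let $\mathbf D^{l+1}$ be drawn from $\mathbf D^l$ by Algorithm 2 without the rejection step. Put $\mathbf b^l=\sqrt n(\hat{\boldsymbol\beta}^l-\boldsymbol\beta)$.

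*Step 1: the limit of the resampling chain.* By C1, $n^{-1}E\max_t\|\mathbf x_t\varepsilon_t\|^2\to0$. By C2, $n^{-1}\sum\varepsilon_t^2\mathbf x_t\mathbf x_t^T$ converges in probability. These two conditions give $\mathbf b^0\Rightarrow N(0,\Omega)$ by the martingale central limit theorem (Hall and Heyde (1980), Theorem 3.2).

We claim that for each $l$,
$$\big||\hat e^l_t|-|\varepsilon_t|\big|\le O_P(n^{-1/2})\|\mathbf x_t\|,$$
with one $O_P$ term for all $t$. This is clear for $l=0$. If it holds for $l$, then C1 and C2 give
$$\hat\Omega^l\to_P\Omega,\qquad\max_t\|\mathbf x_t\hat e_t^l\|=o_P(\sqrt n),\qquad\|\hat{\mathbf e}^l\|^2/n=\sigma^2+o_P\{(\log n)^{-1/2}\}.$$
By Lindeberg's theorem, the conditional law of $\sqrt n(\hat{\boldsymbol\beta}^{l+1}-\hat{\boldsymbol\beta}^l_\theta)$ tends to $N(0,\Omega)$ in probability. Since $\hat e_t^{l+1}=\pm\hat e_t^l-\mathbf x_t^T(\hat{\boldsymbol\beta}^{l+1}-\hat{\boldsymbol\beta}^l_\theta)$, the claim follows for $l+1$.

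Put $Z^l=b_j^l/\Omega_{jj}^{1/2}$. Let $V^l$ consist of the coordinates other than $j$ of $\mathbf b^l-\Omega_{\cdot j}b_j^l/\Omega_{jj}$, standardized by their covariance under $N(0,\Omega)$. Then $(Z^0,V^0)\Rightarrow N(0,\mathbf I_p)$. The law of $(Z^{l+1},V^{l+1})$ given $\mathbf D^l$ is within $o_P(1)$ of $N((0,V^l),\mathbf I_p)$ in the bounded Lipschitz metric.

*Step 2: the limit of the selection event.* For $J\subset\{1,\dots,p\}$, put
$$N_J(\Gamma)=\Gamma-\Gamma_{\cdot J}\Gamma_{JJ}^{-1}\Gamma_{J\cdot}.$$
Its rows outside $J$ are linearly independent. Given the current set $J$, OGA compares the quantities $|(N_J(\hat\Gamma)\hat{\boldsymbol\beta})_i|/\hat\Gamma_{ii}^{1/2}$ for $i\notin J$. Its path is therefore determined by the signs of finitely many forms $\sqrt n\,\mathbf u(\hat\Gamma)^T\hat{\boldsymbol\beta}$, with $\mathbf u$ smooth and nonzero. By C2, on $\mathbf D^l$ each form equals
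$$a_n+\mathbf u^T\mathbf b^l+o_P(1), \tag{5.7}$$
where $a_n$ and $\mathbf u\ne0$ are nonrandom and do not depend on $l$.

For $J\subsetneq J'$ we have $\mathrm{RSS}_J-\mathrm{RSS}_{J'}=\|\sqrt n\,B(\hat\Gamma)\hat{\boldsymbol\beta}\|^2$, with $B$ smooth and of full row rank. HDBIC compares this norm with
$$\Big[\mathrm{RSS}_{J'}\big\{e^{|J'\setminus J|\log n\log p/n}-1\big\}\Big]^{1/2}=\rho_n+o_P(1).$$
Here $\rho_n\asymp\sqrt{\log n}$ is nonrandom, by Step 1 and C2. If $\sqrt nB(\Gamma)\boldsymbol\beta$ stays bounded, the outcome of the comparison is asymptotically constant. Otherwise we expand the norm along the limiting direction of this vector. The difference of the two sides then again has the form (5.7).

Pass to a subsequence along which every $a_n$ converges in $[-\infty,\infty]$. Each $\mathbf b^l$ has a nondegenerate normal limit. Hence there is a finite union of polyhedra $S$ such that, for every $l$,
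$$1\{j\in\hat J(\mathbf D^l)\}=1_S(Z^l,V^l)$$
with probability tending to one. If $S$ is null, then $P(j\in\hat J)\to0$ and there is nothing to prove. Assume that it is not.

*Step 3: the limit of the iterates.* Let $U_{n,k}$ be the finite-sample iterates. Let $U_k(z,v)$ be the Gaussian iterates for $S$, and put $H_k(u\mid v)=P^S_v(U_k\le u)$. Since $U_k$ has a density, $H_k$ is jointly continuous. It follows that every $U_k$ is continuous.

We show by induction on $k$ that
$$U_{n,k}(\mathbf D^l)-U_k(Z^l,V^l)\to_P0\quad\text{for all }l.$$
The case $k=0$ follows from Step 1. Whenever laws $\nu_n$ converge weakly to $N((0,v),\mathbf I)$, we have $\nu_n(U_k\le u,S)\to P_v(U_k\le u,S)$ uniformly in $u$. This holds because $U_k$ is continuous, $\partial S$ is null, and the limit is continuous in $u$. Steps 1 and 2, the induction hypothesis at level $l+1$ and the tightness of $V^l$ now give
$$\sup_u\big|P\{U_{n,k}(\mathbf D^{l+1})\le u,\ j\in\hat J(\mathbf D^{l+1})\mid\mathbf D^l\}-P_{V^l}(U_k\le u,S)\big|\to_P0.$$
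Divide each term by its value at $u=1$, using that $P_v(S)$ is positive and continuous. Evaluating at $u=U_{n,k}(\mathbf D^l)$ gives the claim for $k+1$.

Taking $l=0$ shows that the selection probability and the coverage probabilities converge to their Gaussian counterparts. Apply (3.2) with $d=p-1$ and $\kappa=1/e$. Its constant does not depend on $S$, and so does not depend on the subsequence. ∎

*Proof of Theorem 4.* Take $\theta=\beta_j$ and condition on $(\mathbf F,\mathbf X_{-j},\boldsymbol\varepsilon)$. This fixes $\mathbf w$ and $\hat{\mathbf P}$, and resampling changes neither of them. The data are then a function of $\mathbf X_j\sim N(\mathbf F\lambda_j,\mathbf I)$. This law is within $\min\{1,\|(\mathbf I-\hat{\mathbf P})\mathbf F\lambda_j\|\}$ of $N(\hat{\mathbf P}\mathbf F\lambda_j,\mathbf I)$ in total variation.

Under the latter law, let $V$ be the orthonormal coordinates of $\hat{\mathbf P}\mathbf X_j$ and let $R=(\mathbf I-\hat{\mathbf P})\mathbf X_j$. Either $S$ is null, or Assumption B holds with $d=r$ and $\kappa=1/e$. In both cases the mean of $1_S[1\{\beta_j\in I_K\}-(1-\alpha)]$ is at most $C_{r,\gamma}N^{-1/2+\gamma}$ in absolute value, by (3.2). This function has oscillation at most one. Changing back to the true law and averaging proves the bound.

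For the last assertion, second moment calculations in the Frobenius norm give
$$\mathbf X_{-j}\mathbf X_{-j}^T-(p-1)\mathbf I=\mathbf F\Lambda_{-j}^T\Lambda_{-j}\mathbf F^T+O_P(n\sqrt p).$$
The first term on the right has rank $r$, and its nonzero eigenvalues are of order $np$. By the theorem of Davis and Kahan (1970), the error of the leading eigenprojection is at most a constant times the perturbation divided by the eigenvalue gap. This ratio is $O_P(p^{-1/2})$. Since $\|\mathbf F\lambda_j\|=O_P(\sqrt n)$, we obtain $\|(\mathbf I-\hat{\mathbf P})\mathbf F\lambda_j\|=O_P(\sqrt{n/p})$. ∎
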